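# Approximating Dispatchable Regions in Three-Phase Networks of Bounded Treewidth by Moment Relaxations of Polylogarithmic Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite relaxation of a dispatchable region is convex, while the region itself generally is not. This relaxation is the first level of the sparse moment hierarchy, and we bound the level needed for a given accuracy. Consider a wye-connected three-phase network with $N$ buses and bounded treewidth, such as a radial feeder, with a bounded ratio between upper and lower voltage limits. At order $O(\varepsilon^{-1}\log^2(N/\varepsilon))$, every accepted renewable output has a voltage profile that obeys Kirchhoff's laws exactly and violates each limit by at most a fraction $\varepsilon$ of its rating. The order does not depend on the admittances or the loading, and for fixed $\varepsilon$ the program has nearly linear size. Under a contraction condition on the loading, the injection limits can also be met exactly. This gives outer and inner approximations that differ from the true region only by a voltage margin $\varepsilon$. We show that order $\Omega(1/\varepsilon)$ can be necessary on radial networks, and order $\Omega(N)$ when the treewidth is unrestricted.

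## Nomenclature

| Symbol | Meaning |
|---|---|
| $V_k,\ I_k,\ s_k$ | Voltage, injected current and net injected power at node $k$ |
| $u_k,\ S_k(u),\ \bar s_k$ | Renewable output, allowed injections and power rating |
| $b,\ n,\ d$ | Number of cliques, largest clique size and relaxation order |
| $L$ | A solution of the moment relaxation |
| $\mathcal U,\ \mathcal U_d$ | Dispatchable region and its relaxation of order $d$ |
| $\mathcal U(\varepsilon),\ \mathcal U_d(\varepsilon)$ | The same sets with voltage limits widened by $\varepsilon$ |

## I. Introduction

Operators need to know which renewable outputs a network can absorb by redispatching its controllable units. These outputs form the dispatchable region [2]. Under alternating current (AC) power flow the region is nonconvex, and testing feasibility is NP-hard even on trees [3]. Approximations with a guaranteed accuracy are therefore needed.

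Fang, Chen and Zhao [1] treated unbalanced three-phase radial networks. They built polytopic outer approximations from the semidefinite program (SDP) relaxation [4], and an inner approximation from a loss penalty. Their outer approximations remain convex under refinement, and they left a more accurate inner approximation as future work. Convex restrictions [5] likewise certify only part of the region.

The sparse moment hierarchy [6], [7] tightens the SDP systematically, and low orders often suffice in power flow computations [8]–[10]. Existing convergence rates do not explain this for large networks. The sufficient order in [11] grows as a power of the number of cliques and involves Łojasiewicz constants of the constraints. The optimal rates announced in [12] concern the dense hierarchy and have instance-dependent constants. Discretization gives approximation schemes on networks of bounded treewidth [13] and on trees [14], but it permits an error in every network equation.

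We prove a guarantee that is uniform over the electrical data. There are three contributions.

1. *A rounding theorem.* For bounded quadratic systems with a clique tree, a solution of order $d$ yields a point within distance $O(n^4\log^2(bd)/d)$ of each constraint. Distance is measured relative to the bounds in the system, and the constant is absolute (Theorem 1).
2. *Outer and inner approximations.* For bounded treewidth and a bounded ratio of voltage limits, polylogarithmic order gives any fixed relative accuracy in all limits, with Kirchhoff's laws exact (Theorem 2). Under a loading condition, it also gives a valid inner approximation that contains every output dispatchable with a prescribed voltage margin (Theorem 3).
3. *Lower bounds.* The factor $1/d$ cannot be improved even on radial networks, and a restriction on treewidth is necessary. In Theorem 1, at least one factor $\log b$ is necessary.

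The proof smooths the local moment data and then glues them together. Kernel smoothing is standard in the analysis of moment hierarchies [11], [15], and the gluing follows [6]. The new step is a single Gaussian perturbation that has the right scale on every clique at once, however ill-conditioned the network is. Its multilevel form resembles Lévy's construction of Brownian motion and the tree mechanism of [16].

Section II gives the model and the relaxation. Section III proves the rounding theorem, and Section IV applies it to dispatchable regions. Section V gives the lower bounds and comparisons, and Section VI concludes.

## II. Dispatchable Region and Moment Relaxation

### A. Power Network Model

The network has a slack bus with fixed voltage and $N$ other buses, each with at most three phases. A *node* is one phase of a non-slack bus. All sources and loads are wye-connected. Kirchhoff's laws and the net injections read

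$$I=YV+I^0,\qquad s_k=p_k+\mathrm iq_k=V_k\overline{I_k}.\tag{1}$$

The constant vector $I^0$ comes from the slack bus. An entry $Y_{kl}$ vanishes unless the buses of $k$ and $l$ coincide or are adjacent. Otherwise $Y$ is arbitrary.

Given the renewable output $u$, the limits are

$$s_k\in S_k(u):=u_k+[\underline p_k,\overline p_k]+\mathrm i[\underline q_k,\overline q_k],\qquad \underline V_k\le|V_k|\le\overline V_k.\tag{2}$$

All limits are finite, and the voltage limits are positive. The *rating* of node $k$ is $\bar s_k=\max\{|s|:s\in S_k(u)\}$.

**Definition 1.** The dispatchable region $\mathcal U$ is the set of $u$ for which (1)–(2) has a solution. Replacing the voltage limits by $\underline V_k-\varepsilon$ and $\overline V_k+\varepsilon$ defines $\mathcal U(\varepsilon)$. Negative $\varepsilon$ tightens the limits.

### B. Sparse Moment Relaxation

Consider finitely many real inequalities $g(x)\ge0$ of degree at most two. A *clique tree* is a tree with $b$ vertices, each carrying a set $B_v$ of at most $n$ variables. The cliques containing any given variable form a nonempty subtree. Each inequality is assigned to a clique containing its variables.

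**Definition 2.** A solution of the relaxation of order $d$ is a family of linear functionals $L_v$, defined on polynomials of degree at most $2d$ in $B_v$, such that

- $L_v(1)=1$, and $L_v(f^2)\ge0$ for $\deg f\le d$;
- $L_v(gf^2)\ge0$ for $\deg f\le d-1$ and every $g$ assigned to $v$;
- adjacent functionals agree on polynomials in their common variables.

We write $L$ for all the $L_v$. Finding $L$ is an SDP whose blocks have side at most $\binom{n+d}{n}$.

In real coordinates, (2) gives six quadratic inequalities per node. We assign them to one clique in which $V_k$ and $I_k$ are affine functions. Our results cover both of the following formulations.

*Voltage formulation.* The only variables are the voltages, as in [9], [10].

*Formulation with partial currents.* This avoids large cliques at buses of high degree, like the vertex splitting of [13]. If the network has treewidth $w$, take a rooted tree decomposition of width $w$ with at most $2N$ bags and at most two children per bag. Assign each nonzero $Y_{kl}$ to a bag containing both buses. For each node $k$ of a bag $v$, introduce

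$$J_{kv}=\sum_{l:\ Y_{kl}\text{ assigned to }v}Y_{kl}V_l+\sum_{\text{children }c\text{ containing }k}J_{kc}.\tag{3}$$

At the highest bag containing $k$, we have $I_k=J_{kv}+I_k^0$. Each real equation $h=0$ in (3) enters as $-h^2\ge0$. The clique of $v$ holds its voltages, its partial currents and those of its children. Hence

$$n\le24(w+1),\qquad b\le2N.\tag{4}$$

Let $\mathcal U_d$ be the set of $u$ for which the relaxation of order $d$ is feasible, and define $\mathcal U_d(\varepsilon)$ likewise. Evaluation at a feasible point solves every relaxation, so $\mathcal U\subseteq\mathcal U_d$. The set $\mathcal U_1$ is the SDP-relaxed region of [1]. For $d\ge2$ the set $\mathcal U_d$ need not be convex, although membership is still tested by one SDP.

## III. Rounding the Moment Relaxation

### A. Meters

This section concerns a general quadratic system with a clique tree and a solution $L$ of order $d\ge2$. We assume that the system includes inequalities $1-o_i^2\ge0$, where the $o_i$ are affine functions whose linear parts $\ell_i$ span all linear forms. We call the $o_i$ *meters*. In a network they will be normalized voltages and currents.

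The meters define a norm, whose dual is given by linear programming duality:

$$\|x\|=\max_i|\ell_i(x)|,\qquad \|a\|_*=\min\Big\{\sum_i|c_i|:a=\sum_ic_i\ell_i\Big\}.\tag{5}$$

A linear form is *local* if its variables lie in one clique.

We make two normalizations. First, translate $x$ so that $L$ vanishes on every coordinate. Then $|o_i(0)|=|L(o_i)|\le1$. Second, replace cliques by paths of copies so that the tree has maximum degree at most three and $b\ge2$. This at most doubles $b$.

### B. Preliminaries

We use Auerbach's lemma several times. It states that every finite-dimensional normed space has a basis of unit vectors in which each coefficient of a vector is bounded in absolute value by the norm of that vector.

The first lemma shows that bounds implied by distant meters already hold in each clique.

**Lemma 1.** For every local form $a$ and $1\le k\le d$, we have $L(a^{2k})\le(2\|a\|_*)^{2k}$.

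*Proof.* For affine $f,f'$ on a clique, the second derivative of $L((f+\tau f')^{2k})$ in $\tau$ is a positive multiple of $L$ applied to a square. Thus $f\mapsto L(f^{2k})$ is convex, and $\mathcal N(f)=L(f^{2k})^{1/(2k)}$ is a seminorm on each clique. The meter inequalities give $L(o_i^{2k})\le L(o_i^{2k-2})\le\dots\le1$. Hence $\mathcal N(\ell_i)\le2$.

Root the tree at a clique containing the variables of $a$, and take an optimal representation $a=\sum c_i\ell_i$ in (5). Let $a_v$ be the part of this sum assigned to $v$ or its descendants. It involves only variables of that subtree. If $v$ is not the root, $a_v$ also equals $a$ minus the remaining terms, so it involves only variables of cliques outside the subtree. Its variables therefore lie in both $v$ and its parent.

The triangle inequality in clique $v$ now gives

$$\mathcal N(a_v)\le2\sum_{i\text{ assigned to }v}|c_i|+\sum_{\text{children }c}\mathcal N(a_c).$$

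Induction from the leaves yields $\mathcal N(a)\le2\|a\|_*$. ∎

**Lemma 2.** On each $\mathbb R^{B_v}$ there is a signed measure $\nu_v$ with the following properties.

1. It represents $L$ on polynomials of degree at most $d$.
2. Its total variation is at most $A:=(6d)^n$.
3. On its support, $|a(x)|\le4n\|a\|_*$ for every form $a$ on $B_v$.

*Proof.* Take an Auerbach basis $(a_j)$ of the forms on $B_v$ under $\|\cdot\|_*$, and put $\xi_j=a_j/2$. By Lemma 1, $L(\xi_j^{2k})\le1$ for $k\le d$.

Hurwitz's theorem [17] states that $\sum_j(\alpha_j/k)\xi_j^{2k}-\xi^{2\alpha}$ is a sum of squares when $|\alpha|=k\ge1$. Hence $L(\xi^{2\alpha})\le1$ for $|\alpha|\le d$.

Let $T_k$ be the Chebyshev polynomials, and put $T_\alpha=\prod_jT_{\alpha_j}(\xi_j/2)$. The univariate polynomial $1+\tau^{2k}-T_k(\tau/2)^2$ is nonnegative, hence a sum of squares. By telescoping, so is $\prod_j(1+\xi_j^{2\alpha_j})-T_\alpha^2$. Therefore

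$$|L(T_\alpha)|\le L(T_\alpha^2)^{1/2}\le2^{n/2}\qquad(|\alpha|\le d).$$

Let $f$ have degree at most $d$ and satisfy $|f|\le1$ on the cube $|\xi_j|\le2$. It has at most $(2d)^n$ Chebyshev coefficients, each of modulus at most $2^n$. Thus $|L(f)|\le A$. The Hahn–Banach and Riesz theorems give a measure on the cube with properties 1 and 2. Property 3 follows by expanding $a$ in the Auerbach basis. ∎

We next construct the perturbation. Write $\operatorname{sd}$ for standard deviation.

**Lemma 3.** There is a centered Gaussian vector $G$, defined on all the variables, such that every local form satisfies

$$\|a\|_*\le\operatorname{sd}a(G)\le K\|a\|_*,\qquad K=O(n^2\log b).\tag{6}$$

*Proof.* Split the tree recursively into connected *parts*, deleting one edge at a time, until only single cliques remain. A *boundary edge* of a part has exactly one end in it. Use two rules.

- With at most three boundary edges, split so that each piece has at most $3/4$ of the cliques. The edge from a centroid to its largest branch does this.
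- With four boundary edges, split so that two lie on each side. The minimal subtree joining their outer ends has exactly two branch vertices, and any edge between those vertices does this.

Every part has at most four boundary edges, and the second rule is never used twice in succession. Each clique thus lies in at most $H=O(\log b)$ parts.

For a part $P$, let $B_P$ be its set of variables. Let $\partial P$ contain those that also occur outside $P$, so $|\partial P|\le4n$. Fix $c>0$ with $c\|x\|_\infty\le\|x\|$ for all $x$, and give $\mathbb R^{B_P}$ the norm

$$\|x\|_P=\max\Big\{\max_{i\text{ assigned in }P}|\ell_i(x)|,\ c\max_{j\in B_P}|x_j|\Big\}.$$

Give $\mathbb R^{\partial P}$ the quotient norm, which is the least norm of an extension to $B_P$. Extend each vector of an Auerbach basis of this space to a unit vector on $B_P$. This defines a linear map $E_P$ into $\mathbb R^{B_P}$, depending only on the coordinates in $\partial P$, with

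$$E_Px=x\ \text{ on }\partial P,\qquad \|E_Px\|_P\le4n\|x\|.\tag{7}$$

For the whole tree, $E_P=0$. For a single clique we instead let $E_P$ be restriction to that clique, which also satisfies (7).

Suppose $P$ splits into $P'$ and $P''$. Their common variables lie in both boundaries, so $E_{P'}x$ and $E_{P''}x$ combine into a vector on $B_P$. Subtract $E_Px$ and call the result $D_Px$. Since $\partial P\subseteq\partial P'\cup\partial P''$, this vector vanishes on $\partial P$. Extend it by zero. Then

- $D_Px$ vanishes on every clique outside $P$;
- $\|D_Px\|\le8n\|x\|$, and $D_P$ has rank at most $8n$;
- on each clique $v$, the sum of $D_Px$ over the split parts containing $v$ telescopes to $x$.

Let $(f_{P,j})_j$ be an Auerbach basis of the range of $D_P$ under $\|\cdot\|$. Put $G'=\sum_{P,j}\gamma_{P,j}f_{P,j}$, with independent standard Gaussian coefficients.

For a local form $a$, at most $8nH$ of the numbers $a(f_{P,j})$ are nonzero. Hence $\operatorname{sd}a(G')\le\sqrt{8nH}\,\|a\|_*$. Conversely, if $\|x\|\le1$, the telescoping sum gives

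$$|a(x)|\le8n\sum_{P,j}|a(f_{P,j})|\le8n\sqrt{8nH}\,\operatorname{sd}a(G').$$

Thus $G=8n\sqrt{8nH}\,G'$ satisfies (6) with $K=64n^2H$. ∎

The last lemma is a known approximation of the exponential [18]. We prove the form that we need.

**Lemma 4.** In a Euclidean space, let $1\le r\le R$, $|y|\le2R$ and $0\le\theta\le1/2$. On $|x|\le R$, the function $e^{-\theta|y-x|^2}$ is within $2e^{-r^2}$ of a polynomial in $x$ of degree at most $2\lceil4Rr\rceil$.

*Proof.* Put $\beta=3R^2$ and $z=\theta|y-x|^2\in[0,2\beta]$. Let $J$ be the difference of two independent Poisson variables of mean $\beta/2$. Its characteristic function gives $e^{-z}=\mathbb E\,T_{|J|}(1-z/\beta)$.

Discard the terms with $|J|>\lceil4Rr\rceil$. With $\lambda=r/R\le1$, the error is at most

$$\Pr(|J|>4Rr)\le2e^{\beta(\cosh\lambda-1)-4\lambda Rr}\le2e^{\beta\lambda^2-4r^2}=2e^{-r^2}.\qquad∎$$

### C. Proof of the Rounding Guarantee

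For a sufficiently large absolute constant $C_0$ and $d\ge2$, define

$$\delta=C_0\,\frac{n^4\log^2(bd)}{d}.\tag{8}$$

**Theorem 1.** In the setting of Section III-A, suppose $\delta\le1$. There is a random vector $X$ with the following properties.

1. For every realization and every constraint $g$, the distance in $\|\cdot\|$ from $X$ to $\{g\ge0\}$ is at most $\delta$.
2. For meters assigned to the same clique, $|\mathbb E[o_i(X)o_j(X)]-L(o_io_j)|\le\delta$.

*Proof.* Set

$$r^2=C_1n\log(bd),\qquad R=\frac d{20r},\qquad t=\frac{4n}R.$$

We choose the absolute constant $C_1$ below, and then take $C_0$ much larger. Since $\delta\le1$, this ensures

$$1\le r\le R,\qquad4\lceil4Rr\rceil+2\le d,\qquad2rtK=\frac{160nKr^2}d\le\delta.\tag{9}$$

Call a quantity *negligible* if it is at most $d^{Cn}e^{-r^2/4}$, with $C$ absolute and independent of $C_1$.

On each clique, and on the intersection of each adjacent pair, use the Euclidean norm

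$$|x|=\max\{a(x):\operatorname{sd}a(tG)\le1\},$$

where $a$ ranges over the forms in those variables. The restriction of $tG$ is standard Gaussian in this norm. Restriction from a clique to an intersection does not increase the norm. By Lemmas 2 and 3, $\nu_v$ is supported in $|x|\le R$, and

$$|a(x)|\le tK\|a\|_*|x|.\tag{10}$$

Let $\rho_v$ be the signed density of the convolution of $\nu_v$ with this Gaussian. Then

$$\rho_v(y)=(2\pi)^{-|B_v|/2}F_y(1/2),\qquad F_y(\theta)=\int e^{-\theta|y-x|^2}d\nu_v(x).$$

*Step 1: the negative part is negligible.* Let $|y|\le2R$ and $\theta\in[0,1/2]$. Apply Lemma 4 with $\theta/2$ to obtain a polynomial $f$ such that

$$\big|f(x)^2-e^{-\theta|y-x|^2}\big|\le6e^{-r^2}\qquad(|x|\le R).\tag{11}$$

By (9), $\deg f^2\le d-2$. Therefore $\int f^2d\nu_v=L(f^2)\ge0$, and $F_y(\theta)\ge-6Ae^{-r^2}$.

*Step 2: the density is negligible far from a constraint.* Call $y$ *good* if $|y|\le2R$ and the closed ball of radius $2r$ about $y$ meets $\{g\ge0\}$ for every $g$ assigned to $v$.

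Suppose $|y|\le2R$ but $y$ is not good, and put $h(x)=|y-x|^2-4r^2$. For some $g$ and some $c_0>0$, we have $g+c_0\le0$ wherever $h\le0$. Both functions are quadratic and $h(y)<0$. The S-lemma [19] therefore gives $\lambda\ge0$ such that $\lambda h-g-c_0$ is nonnegative everywhere. It is then a sum of squares of affine functions.

Since $L(g)\ge0$, we must have $\lambda>0$. It follows that $L(hf^2)\ge0$ for the polynomial in (11). As $|h|\le9R^2$ on the support of $\nu_v$,

$$F_y'(\theta)+4r^2F_y(\theta)=-\int h(x)e^{-\theta|y-x|^2}d\nu_v(x)\le54AR^2e^{-r^2}.$$

Integrating from $F_y(0)=1$ gives

$$F_y(1/2)\le e^{-2r^2}+27AR^2e^{-r^2}.$$

*Step 3: passage to probability densities.* Let $\Gamma$ be standard Gaussian on the clique. Then

$$\int_{|y|>2R}(1+|y|^2)|\rho_v|\le A\,\mathbb E\big[(1+4|\Gamma|^2)\mathbf 1_{|\Gamma|>R}\big]\le A\,2^{n/2}(1+8n)e^{-R^2/4}.\tag{12}$$

This is negligible, and the ball of radius $2R$ has volume at most $d^n$. Restrict the positive part of $\rho_v$ to the good points and normalize it to a probability density $\mu_v$. Since $\int\rho_v=1$, Steps 1 and 2 show that

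$$\int(1+|y|^2)\,|\mu_v-\rho_v|\quad\text{is negligible.}\tag{13}$$

*Step 4: adjacent marginals nearly agree.* Let $v,v'$ be adjacent. The marginals of $\nu_v$ and $\nu_{v'}$ on their intersection are supported in the ball of radius $R$. They have the same moments up to degree $d$.

The corresponding marginals of $\rho_v$ and $\rho_{v'}$ are their convolutions with the *same* Gaussian, because $G$ is defined globally. By Lemma 4, these densities differ by at most $4Ae^{-r^2}$ on $|y|\le2R$. Their tails obey (12). By (13), the marginals of $\mu_v$ and $\mu_{v'}$ thus have negligible total variation distance.

Choose $C_1$ so that this distance and (13) are at most $\eta=(bd)^{-4}$.

*Step 5: gluing.* Sample $X_v\sim\mu_v$ down the tree. At each edge, use a maximal coupling of the two marginals, and draw the child's remaining variables from their conditional law. With probability at least $1-b\eta$, all adjacent samples agree. Conditioned on this event, they define a global vector $X$ that is good on every clique.

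Let $g$ be assigned to $v$. Some displacement of $X_v$ of Euclidean length at most $2r$ reaches $\{g\ge0\}$. By (9) and (10), this displacement acts on the forms of $B_v$ as a functional of norm at most $\delta$. By Hahn–Banach it extends to a displacement of all variables with $\|\cdot\|\le\delta$. This proves property 1.

For meters assigned to $v$,

$$\int o_io_j\,\rho_v=L(o_io_j)+\mathbb E[\ell_i(tG)\ell_j(tG)].$$

The last term has modulus at most $(tK)^2\le\delta/4$. By (10), $|o_io_j|\le2(1+|y|^2)$, which is at most $d^2$ at good points. Replacing $\rho_v$ by $\mu_v$ changes the integral by at most $2\eta$, and conditioning changes it by at most $2b\eta d^2$. The total is at most $\delta$, which proves property 2. ∎

## IV. Outer and Inner Approximations

### A. Arbitrary Admittances and Loading

Take either formulation of Section II-B, with $\delta$ as in (8). No redundant constraints need to be added to it.

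**Theorem 2.** Suppose $\delta\le1$, and let $L$ be a solution of order $d+2$ for the output $u$. There is a random vector $(V,I,s)$ that satisfies (1) exactly. In every realization and at every node,

$$\underline V_k-2\delta\overline V_k\le|V_k|\le(1+2\delta)\overline V_k,\qquad\operatorname{dist}(s_k,S_k(u))\le15\,\delta\,\bar s_k\frac{\overline V_k}{\underline V_k}.\tag{14}$$

Moreover, $|\mathbb Es_k-L(s_k)|\le3\delta\bar s_k\overline V_k/\underline V_k$.

*Proof.* Fix $\zeta\in(0,1]$ and put $I_k^{\max}=(\bar s_k+\zeta)/\underline V_k$. As meters, take the real and imaginary parts of $V_k/\overline V_k$ and $I_k/I_k^{\max}$. If partial currents are used, also take $h/\zeta$ for each real equation $h=0$ in (3). Their linear parts span all forms.

We check that $L((1-o^2)f^2)\ge0$ for each meter $o$ and $\deg f\le d-1$. For voltage meters this follows from the upper voltage limit. For $h/\zeta$ it follows from the constraint $-h^2\ge0$.

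For current meters, choose positive bounds $P,Q$ for $|p_k|,|q_k|$ on $S_k(u)$ with $P^2+Q^2=(\bar s_k+\zeta)^2$. Then

$$(\bar s_k+\zeta)^2-\underline V_k^2|I_k|^2=(P^2-p_k^2)+(Q^2-q_k^2)+|I_k|^2\big(|V_k|^2-\underline V_k^2\big),$$

$$2P(P^2-p_k^2)=(P-p_k)^2(P+p_k)+(P+p_k)^2(P-p_k),$$

and similarly for $Q$. Each of $P\pm p_k$ and $Q\pm q_k$ is a constraint plus a nonnegative constant. After multiplication by $f^2$, all multipliers are sums of squares of polynomials of degree at most $d+1$. The required inequality therefore holds at order $d+2$.

Thus $L$ solves the relaxation of order $d$ with the meter inequalities included, and Theorem 1 applies. Every meter has modulus at most $1+\delta\le2$ at $X$. A displacement of norm at most $\delta$ changes

- $V_k$ by at most $\sqrt2\,\delta\overline V_k$;
- $I_k$ by at most $\sqrt2\,\delta I_k^{\max}$;
- $s_k$ by at most $(8\delta+2\delta^2)\overline V_kI_k^{\max}\le10\delta\overline V_kI_k^{\max}$.

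Applying this to the six limits gives (14) with $\bar s_k+\zeta$ in place of $\bar s_k$. Each of $p_k,q_k$ is $\overline V_kI_k^{\max}$ times a signed sum of two products of meters. This gives the bound on the mean, with the same replacement.

Finally, $|h(X)|\le2\zeta$ for every equation in (3), and $X$ stays in a compact set independent of $\zeta$. A weak limit along a sequence $\zeta\to0$ has all the stated properties. ∎

*Remark.* By (4) and (8), on networks of bounded treewidth we have $\delta\le\varepsilon$ at order

$$d=O\big(\varepsilon^{-1}\log^2(N/\varepsilon)\big),\qquad0<\varepsilon\le\tfrac12.\tag{15}$$

The SDP then has size $N(\varepsilon^{-1}\log N)^{O(w+1)}$.

The bound on the mean also covers optimal power flow with a linear cost $\sum_k\operatorname{Re}(c_ks_k)$. Some point satisfying (1) and (14) costs at most the relaxed cost plus $3\delta\sum_k|c_k|\bar s_k\overline V_k/\underline V_k$.

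### B. Exactly Feasible Dispatch

To remove the injection errors, we use a fixed-point condition of the kind studied in [20], [21].

**Assumption 1.** The matrix $Y$ is invertible, with $Z=Y^{-1}$. There are constants $0<V_*<\min_k\underline V_k$ and $\kappa<1$ such that every output $u$ under consideration satisfies

$$\max_j\sum_k|Z_{jk}|\,\bar s_k\le\kappa V_*^2.$$

The left side is a worst-case linear estimate of the per-unit voltage deviation. Write $V^*=\max_k\overline V_k$.

**Theorem 3.** Let $\varepsilon=15\delta V^*/(1-\kappa)$, and suppose $\varepsilon\le\min_k\underline V_k-V_*$. Among the outputs satisfying Assumption 1,

$$\mathcal U(-\varepsilon)\subseteq\mathcal U_{d+2}(-\varepsilon)\subseteq\mathcal U\subseteq\mathcal U_{d+2}\subseteq\mathcal U(\varepsilon).\tag{16}$$

*Proof.* The first and third inclusions hold for every relaxation. The hypothesis on $\varepsilon$ implies $\delta\le1$.

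Let $u\in\mathcal U_{d+2}$. Take a realization $(\hat V,\hat I,\hat s)$ from Theorem 2, and let $s_k$ be the point of $S_k(u)$ nearest to $\hat s_k$. Define

$$\Phi(V)=Z\big(\overline{s/V}-I^0\big),\qquad\Delta=\frac{15\delta\kappa V^*}{1-\kappa},$$

where division is entrywise. We have $2\delta V^*+\Delta\le\varepsilon$. Hence every point of the ball $\|V-\hat V\|_\infty\le\Delta$ meets the widened voltage limits and has $|V_k|\ge V_*$.

On this ball, $|1/V_k-1/V_k'|\le|V_k-V_k'|/V_*^2$, so $\Phi$ is $\kappa$-Lipschitz. By (14),

$$\|\Phi(\hat V)-\hat V\|_\infty\le\max_j\sum_k|Z_{jk}|\frac{|s_k-\hat s_k|}{V_*}\le15\delta\kappa V^*=(1-\kappa)\Delta.$$

Thus $\Phi$ maps the ball into itself. Its fixed point solves (1) with the injections $s$, so $u\in\mathcal U(\varepsilon)$.

The same argument applied to the tightened limits proves the second inclusion. ∎

For fixed treewidth, $\kappa$ and $V^*$, the order (15) therefore suffices for both approximations. Every output accepted by $\mathcal U_{d+2}(-\varepsilon)$ has an exactly feasible dispatch. Every output dispatchable with voltage margin $\varepsilon$ is accepted. Neither statement requires a solution of rank one.

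## V. Worst-Case Examples

The network examples below are single-phase, and three uncoupled copies give three-phase examples. They have slack voltage $1$ and use the constant $a=1/10$. We construct one functional on all the variables, so the conclusions hold for every clique tree.

### A. Impact of the Accuracy

**Proposition 1.** There is $c>0$ with the following property. For every $d$, some radial network with $N=4d+2$ has an output $u\in\mathcal U_d\setminus\mathcal U(c/d)$ that satisfies Assumption 1 with $V_*=0.9$ and $\kappa=1/2$.

*Proof.* Let $M=4d+1$. Join a hub to the slack bus by impedance $1+\mathrm i$, and join $M$ leaves to the hub by resistances $M$. The hub has zero injection and voltage magnitude $1$. Each leaf has

$$p_k=u_k=a^2/M,\qquad|q_k|\le a/M,\qquad|V_k|^2=1+a^2.$$

The sums in Assumption 1 are at most $(1+\sqrt2)a\sqrt{1+a^2}<1/4$.

Grigoriev [22] and Laurent [23] proved the following for odd $M$. There is a functional $L$ on polynomials in $\sigma_1,\dots,\sigma_M$ modulo $\sigma_k^2=1$ such that $L(1)=1$, $L((\sum\sigma_k)^2)=0$, and $L(f^2)\ge0$ for $\deg f\le(M-1)/2$. By Cauchy–Schwarz, $L(f\sum\sigma_k)=0$ for $\deg f\le2d$.

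Substitute $V_{\rm hub}=1$ and $V_k=1+\mathrm ia\sigma_k$. Each constraint becomes zero, a multiple of $\sum\sigma_k$, or a positive multiple of $1\pm\sigma_k=(1\pm\sigma_k)^2/2$. Hence $u\in\mathcal U_d$.

Now take an actual solution with the voltage limits widened by a small $\varepsilon$. Rotate all voltages so that the hub voltage is a real number $v=1+O(\varepsilon)$. The leaf equation $a^2=|V_k|^2-v\operatorname{Re}V_k$ gives $V_k=1\pm\mathrm ia+O(\varepsilon)$.

The current toward the slack bus is therefore $\mathrm i\tau+O(\varepsilon)$. Here $\tau$ is real, and $a/M\le|\tau|\le a$ because $M$ is odd. The slack voltage $1+\tau-\mathrm i\tau+O(\varepsilon)$ has modulus one. Thus $\tau(1+\tau)=O(\varepsilon)$, which forces $\varepsilon=\Omega(1/d)$. ∎

### B. Impact of the Topology

**Proposition 2.** There are $c>0$ and arbitrarily large meshed networks with an output $u\notin\mathcal U(c)$ that lies in $\mathcal U_d$ for all $d\le cN$. Assumption 1 holds with $V_*=0.9$ and $\kappa=1/2$.

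*Proof.* We use Grigoriev's theorem for parity equations on 6-regular expanders [24]. It gives unsatisfiable systems $\prod_{j\in e}\sigma_j=\pm1$ in $M$ signs, with six signs per equation and two equations per sign. They admit a normalized functional of degree $\Omega(M)$, modulo $\sigma_j^2=1$, that is nonnegative on squares and vanishes on multiples of the equations.

Each equation amounts to 16 conditions stating that six literals $\pm\sigma_j$ are not all equal. For each $j$, add the condition that its two literals differ.

Fix a small $\zeta>0$. For every literal, join a bus to the slack bus by unit resistance, with output $u_k=a^2$ and limits

$$|p_k-a^2|\le\zeta,\qquad|q_k|\le a+\zeta,\qquad|V_k|^2=1+a^2.$$

For every condition, add a bus with zero injection and limits $1\le|V|^2\le1+4a^2/9$. Join it to the buses of its literals by equal resistances $R_0$, so that its voltage is their average. Degrees are bounded. For a large constant $R_0$, these lines therefore change each literal's injection by at most $\zeta$ whenever all voltage magnitudes are at most $2$.

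The matrix $Z$ is nonnegative, and each row sums to one over the literal buses. This verifies Assumption 1.

Give the bus of a literal $\lambda$ the voltage $1+\mathrm ia\lambda$, and give the other buses the corresponding averages. Each constraint then depends on boundedly many signs. It is nonnegative either always or whenever one particular parity equation holds. Modulo that equation it is a square of bounded degree. Since $N=\Theta(M)$, we obtain $u\in\mathcal U_d$ for $d\le cN$.

In an actual solution with limits widened by $\varepsilon$, each literal bus has $|V|^2-\operatorname{Re}V=a^2+O(\zeta)$. Its voltage is thus $1\pm\mathrm ia+O(\zeta+\varepsilon)$. For small constants $\zeta$ and $\varepsilon$, the upper limit at a condition bus prevents its neighbors from all having the same sign. The signs would then solve the parity system, a contradiction. ∎

### C. Impact of the Number of Cliques

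**Proposition 3.** For $M\ge3$ and $d\ge\log M$, there is a quadratic system with $2M$ cliques and $n=3$ whose relaxation of order $d$ is feasible. Its meters are the coordinates, and every point is at distance $\Omega((\log M)/d)$ from some constraint.

*Proof.* Put $\varepsilon=\log(M-1)/(3d)$. Restrict all variables to $[-1,1]$, and impose the following equations as pairs of inequalities:

$$z_0=0,\quad z_M=1,\quad z_i^2=z_i,\quad(z_i-z_{i-1})x_i=0,\quad x_ix_i'=\varepsilon.$$

Use a path of cliques $\{z_{i-1},z_i,x_i\}$ with pendant cliques $\{x_i,x_i'\}$.

Suppose a point is within distance $\eta<1/4$ of every constraint. Then $z_i-z_{i-1}\ge1/2$ for some $i$. Hence $x_i=O(\eta)$, and so $\varepsilon=O(\eta)$.

For feasibility, let $D=\{\varepsilon\le|x|\le1\}$ and $\deg f\le2d$. The even part of $f$ is a polynomial of degree at most $d$ in $x^2$. Chebyshev's extremal inequality on $[\varepsilon^2,1]$ gives

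$$|f(0)|\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^d\max_D|f|\le(M-1)\max_D|f|.$$

Evaluation at zero is therefore represented, up to degree $2d$, by a signed measure $\nu$ on $D$ of variation at most $M-1$. Choose a probability measure $\pi$ on $D$ with $\nu+(M-1)\pi\ge0$.

On the path, let $z$ jump from $0$ to $1$ at a uniformly random index. Set $x_i=0$ at the jump and draw $x_i\sim\pi$ elsewhere. On each pendant clique, draw $x_i$ from $(\nu+(M-1)\pi)/M$ and set $x_i'=\varepsilon/x_i$. These local distributions satisfy their constraints, and their shared moments agree up to degree $2d$. ∎

### D. Comparison With Other Methods

The linear programs of [13] allow each constraint an error proportional to the sum of its absolute coefficients. For a power balance, this scale is set by the line admittances. Divide a feeder with given total impedance and load into $N$ equal sections. Its admittances grow like $N$, while its ratings shrink like $1/N$. A direct application of [13] then needs a tolerance of order $\varepsilon/N^2$ to match (14), and its size bound becomes a high power of $N$. The program of Theorem 2 remains nearly linear in $N$.

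The rates in [11], [12] bound the objective error relative to the exact feasible set, with constants that depend on the instance. Theorem 1 instead bounds how far the constraints must be moved, with an absolute constant. Neither type of bound implies the other. The second type applies uniformly to all outputs $u$, including infeasible ones and those on the boundary of the region.

## VI. Conclusion

On wye-connected three-phase networks of bounded treewidth with a bounded ratio of voltage limits, the sparse moment hierarchy reaches any fixed relative accuracy at an order polylogarithmic in the number of buses. Under Assumption 1, it gives outer and inner approximations of the nonconvex dispatchable region within a prescribed voltage margin. The dependence on accuracy is optimal up to logarithms, and the guarantee fails for unrestricted topologies.

These are worst-case bounds with large constants and large SDP blocks, and we make no claim about practical running times. It remains open whether the factor $\log^2 b$ in Theorem 1 can be reduced to $\log b$, and whether radial power networks admit an order independent of $N$.
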